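# Approximately Safe Learning Control from Polynomially Many Roll-Outs for Linear Systems with Independent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy roll-outs are needed to build a safe set and a value function from data alone. The system is linear, known and stabilizable. The disturbance entries are bounded, centered and independent, with known laws. The roll-outs may come from any policy with bounded trajectories, and the convex constraints and convex Lipschitz cost are unknown. First, we construct a convex set of controllers, each of which stays within a prescribed mean-square distance of the exact convex safe set. We then show that optimizing over this set nearly matches the expected cost of every policy covered by the data. For fixed relative tolerance $1/\kappa$ and fixed coverage, the number of roll-outs is polynomial in the state dimension and logarithmic in the task duration, whereas the convex hull of the stored states can need exponentially many. Finally, we prove a lower bound for all methods. For safety alone, the optimal degree of the polynomial is $\Theta(\kappa\log\kappa)$. It drops to $\log\kappa/\log\lambda+O(1)$ when the roll-outs are simulated with disturbances amplified by a fixed $\lambda>1$.

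## I. Introduction

Learning Model Predictive Control (LMPC) rests on a simple fact about deterministic linear systems. A convex combination of safe trajectories is safe, and it costs no more than the same combination of their costs [1]. Stored data therefore give *i)* a safe set and *ii)* a value function, in any dimension and with no model of the policy that produced them. In this work we ask how much of this survives when the data are noisy.

Rosolia and Borrelli [2] defined the exact convex safe set of an uncertain system as the convex hull of its robust reachable sets. They approximated it by the convex hull of $R$ closed-loop simulations, called roll-outs, and left open the problem of finding probability bounds in terms of $R$. Later schemes store predicted reachable sets [3], estimate the disturbance support [4], bound the expected cost [5], or treat nonlinear systems [6], [7]. These schemes use explicit knowledge of the constraints.

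Finite-sample bounds for data-based safe sets typically deteriorate exponentially with the dimension. This is the case for the invariant sets of [8]. In [9], unknown constraints are handled through the convex hull of the feature expectations of safe demonstrations. The bounds there involve the number of vertices of the true safe set, which can be exponential.

Guarantees in imitation learning and offline reinforcement learning usually rely on finite state spaces [10], [11], smooth experts [12], or realizable function classes [13]. For multistage convex programs, short-memory decision rules [14] and dimension-free first-order methods [15] are available, but they need access to the costs and constraints.

We show that the exponential cost comes from the convex hull, and that signed combinations of roll-outs avoid it. Consider a known stabilizable system with bounded, centered, independent disturbance entries of known laws. Suppose that the roll-outs are bounded and the cost is convex and Lipschitz. Fix a relative tolerance and a coverage constant. From a number of roll-outs polynomial in the state dimension, we build a convex set of controllers and a Q-function. We prove that:

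*i)* with high probability, every controller in the set stays close in mean square to the exact convex safe set, and the stored costs bound its expected cost up to the tolerance (Theorem 1);

*ii)* the optimized controller is nearly as good as every policy covered by the data, including policies that were never run (Theorem 2);

*iii)* for safety alone, the degree of the polynomial is optimal among all methods as the tolerance tends to zero, up to a constant factor, and with the exact leading constant when the roll-out disturbances are amplified (Theorem 3 and Corollary 1);

*iv)* exponentially many stored states can be necessary if one uses the convex hull, drops independence, or asks for safety under every disturbance (Section V).

We are not aware of an earlier polynomial bound for arbitrary policies and unknown convex constraints. Our guarantees concern one policy update and the expected cost. We do not claim robust invariance.

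Several tools are borrowed. Estimating the low-order part of a function is the algorithm of Linial, Mansour and Nisan [16], and the noise operator is standard [17]. Averages with capped weights are the zonoid regions of [18]. Optimizing weights on data under balance constraints is familiar from offline reinforcement learning [13], the error feedback comes from tube MPC [19], and perturbing demonstrations was proposed in [20]. The lower bound combines a random projection [21] with a dimension count like those used for kernel methods [22].

## II. Problem Definition

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\tag{1}$$
and write $z_t=(x_t,u_t)$ for $t=0,\dots,T$. We use $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a random vector $y$ we set $\|y\|=(\mathbb E|y|^2)^{1/2}$. Logarithms are natural.

**Assumption 1.** The matrices $A,B$ are known, and so is a gain $K$ for which $A_K=A+BK$ is Schur stable. We set
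$$\Gamma_0=1+|[A\ \ B]|,\qquad \Gamma=\Gamma_0(1+|K|)\sum_{k\ge0}|A_K^k|.$$

**Assumption 2.** The entries $w_{t,l}$ are independent over $t$ and $l$, with zero mean and known laws. They satisfy $|w_{t,l}|\le b_l$, where $\sum_l b_l^2\le D^2$ for a known $D$.

**Assumption 3.** The stage cost $h(z)$ is convex and $L$-Lipschitz with $L>0$, and $h(0)=0$.

A *policy* consists of an initial state and measurable causal rules for the inputs. Both may use randomness independent of the disturbances. A *roll-out* of the policy is a trajectory of
$$x_{t+1}=Ax_t+Bu_t+\lambda w_t,\tag{2}$$
where $\lambda\ge1$ is known. The case $\lambda=1$ is that of [2], and $\lambda>1$ describes a simulator that amplifies the disturbance. A policy $\pi$ is *admissible* if its roll-outs satisfy $|z_t|\le D$ almost surely. Its cost is $J(\pi)=\mathbb E\sum_{t=0}^T h(z_t)$, evaluated along (2).

The data are $R$ independent roll-outs $z^1,\dots,z^R$ of an unknown admissible policy $\pi$, together with the values $h(z_t^i)$. For instance, $\pi$ may choose at random among the controllers and initial states of earlier iterations. The *exact convex safe set* at time $t$ is
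$$\mathcal S_t=\operatorname{conv}\big(\text{support of } z_t \text{ in a roll-out of }\pi\big).$$
It is a time-indexed version of the set in [2]. It lies inside every closed convex state, input or terminal constraint that the roll-outs satisfy at time $t$.

Given a tolerance $0<\eta\le\Gamma D$, we seek low-cost controllers for system (1) such that
$$\|\operatorname{dist}(z_t,\mathcal S_t)\|\le\eta,\qquad t=0,\dots,T.\tag{3}$$
By Markov's inequality, (3) implies that the probability of ever violating any of these constraints by more than $s$ is at most $(T+1)\eta^2/s^2$.

Fix $C\ge1$. The design parameters are
$$\kappa=\frac{\Gamma D}{\eta},\quad H=\lceil30\kappa\rceil,\quad \varepsilon=\frac1H,\quad \rho=\frac{1-\varepsilon}{\lambda},\quad d=\left\lfloor\frac{\log(2CH)}{\log\lambda+\varepsilon}\right\rfloor .\tag{4}$$
They satisfy $\varepsilon\Gamma D\le\eta/30$. Since $\rho\le e^{-\varepsilon}/\lambda$, they also satisfy $2C\rho^{d+1}\le\varepsilon$.

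We compare our controller with the following policies.

**Definition 1.** Let $P_t$ and $P_t'$ be the laws of $Y_t=(w_{t-H+1},\dots,w_{t-1},z_t)$ in roll-outs of $\pi$ and $\pi'$, with negative times omitted. An admissible policy $\pi'$ is *$C$-covered* if, for every $t$, there is a measure $P_t''$ of mass at least $1-\varepsilon^2$ with $P''_t\le P'_t$ and $P_t''\le CP_t$.

The policy $\pi$ is itself $1$-covered. Proposition 5 gives further examples.

## III. Learning Control from Averaged Roll-Outs

This section works with exact expectations. We average the roll-outs whose recent disturbances resemble those of the current run, and we show that the average is safe and nearly obeys (1). Assumptions 1–3 hold throughout Sections III and IV.

### A. Averaging Operator

Write each disturbance entry $w_\alpha$, with $\alpha=(t,l)$, as its quantile function evaluated at a uniform variable $U_\alpha$. If the law has atoms, draw $U_\alpha$ given $w_\alpha$ using fresh randomness. Let $q=H^2$ and define the *label* $c_\alpha=\lceil qU_\alpha\rceil$. The labels are independent and uniform on $\{1,\dots,q\}$. They can be generated from measured states and inputs.

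Let $\bar w_\alpha=\mathbb E[w_\alpha\mid c_\alpha]$. Given its label, $w_{t,l}$ lies in one of $q$ intervals whose lengths $\ell_1,\dots,\ell_q$ sum to at most $2b_l$. Hence $\|w_{t,l}-\bar w_{t,l}\|^2\le\sum_j\ell_j^2/(4q)\le b_l^2/q$, and
$$\|w_t-\bar w_t\|\le\varepsilon D.\tag{5}$$

From now on, $c$ denotes the labels of the current run of (1), and $c'$ those of an independent roll-out. Let $I_{s,t}$ be the set of indices $(r,l)$ with $\max(s,0)\le r<t$, and let $I_t=I_{t-H+1,t}$. Define
$$k_\alpha=q\,\mathbf 1\{c_\alpha=c'_\alpha\}-1,\qquad \Psi_{s,t}(c,c')=\prod_{\alpha\in I_{s,t}}(1+\rho k_\alpha)\ge0 .$$
For a bounded function $f$ of the roll-out and its labels, set
$$(N_{s,t}f)(c)=\mathbb E\big[f\,\Psi_{s,t}(c,c')\big],\qquad \mathcal N_t=\frac1H\sum_{s=t-H+1}^{t}N_{s,t},$$
where the expectation is over the roll-out.

We have $1+\rho k_\alpha=(1-\rho)+\rho q\mathbf 1\{c_\alpha=c_\alpha'\}$. So $N_{s,t}f$ is the average of $\mathbb E[f\mid c'_S=c_S]$ over a random set $S$ that contains each index of $I_{s,t}$ independently with probability $\rho$. Consequently, $N_{s,t}$ and $\mathcal N_t$ preserve constants and means, and they do not increase $\|\cdot\|$.

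Expanding the products shows that $\mathcal N_t$ has the kernel $\sum_{S\subseteq I_t}\omega_t(S)k_S$, where $k_S=\prod_{\alpha\in S}k_\alpha$. The coefficients are $\omega_t(\emptyset)=1$ and
$$\omega_t(S)=\rho^{|S|}\Big(1-\frac{t-r}{H}\Big),\qquad r=\text{earliest time in }S.$$
Our controller uses only the low-order part of this kernel,
$$\Phi_t(c,c')=\sum_{S\subseteq I_t,\ |S|\le d}\omega_t(S)\,k_S .$$

**Proposition 1.** Let $M=(nH^3)^d$. For every $c'$, the function $\Phi_t(\cdot,c')$ has mean one and $\|\Phi_t(\cdot,c')\|^2\le M$. If $|f|\le2C$, then
$$\big\|\mathcal N_tf-\mathbb E[f\,\Phi_t(\cdot,c')]\big\|\le\varepsilon .$$

*Proof.* For fixed $c'$, the $k_\alpha$ are independent with mean zero and variance $q-1$. This gives the mean, and
$$\|\Phi_t(\cdot,c')\|^2\le\sum_{j\le d}\binom{nH}{j}(q-1)^j\le\big(1+nH(q-1)\big)^d\le M.$$
The functions $\Delta_Sf=\mathbb E[fk_S]$ are the components of $\mathbb E[f\mid c'=\cdot\,]$ in the orthogonal (Efron–Stein) decomposition of the product space of labels [17, Ch. 8]. They are therefore orthogonal, with $\sum_S\|\Delta_Sf\|^2\le\|f\|^2$. The difference in the statement is $\sum_{|S|>d}\omega_t(S)\Delta_Sf$. Its norm is at most $2C\rho^{d+1}\le\varepsilon$. ∎

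### B. Safe Set and Cost

To improve on $\pi$, we give good roll-outs more weight. The next proposition shows that the resulting average remains safe if its total weight is close to one for most disturbance histories.

**Proposition 2.** Let $\gamma\ge0$ be a bounded function of the roll-out and its labels, and let $\mu=\mathcal N_t\gamma$. There is a function $\zeta(c)\in\mathcal S_t$ such that
$$\|\mathcal N_t(\gamma z_t)-\zeta\|\le D\|\mu-1\|,\qquad \mathbb E\,h(\zeta)\le\mathbb E[\gamma h(z_t)]+LD\|\mu-1\|.$$

*Proof.* Where $\mu>0$, set $\zeta=\mathcal N_t(\gamma z_t)/\mu$. The kernel of $\mathcal N_t$ is nonnegative, so $\zeta$ is the mean of a probability measure on the support of $z_t$. Thus $\zeta\in\mathcal S_t$. Where $\mu=0$, choose any point of $\mathcal S_t$.

In both cases $\mathcal N_t(\gamma z_t)=\mu\zeta$ and $|\zeta|\le D$, which proves the first bound. Jensen's inequality gives $\mu h(\zeta)\le\mathcal N_t(\gamma h(z_t))$. Taking means and using $|h(\zeta)|\le LD$ proves the second. ∎

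### C. Dynamics

**Proposition 3.** For any admissible policy, let $(\xi_t,\upsilon_t)=\mathcal N_tz_t$, computed from the roll-outs of that policy. Then $\xi_0=\mathbb Ex_0$, and for $t<T$,
$$\|\xi_{t+1}-A\xi_t-B\upsilon_t-w_t\|\le3\varepsilon D.$$

*Proof.* The first claim holds because $I_0$ is empty. Let $s\le t$. By causality, the labels at time $t$ are independent of the pair formed by $z_t$ and the earlier labels. Hence $N_{s,t+1}z_t=N_{s,t}z_t$. Assumption 2 gives $N_{s,t+1}w_t=\rho\bar w_t$. Applying $N_{s,t+1}$ to (2) yields
$$N_{s,t+1}x_{t+1}=AN_{s,t}x_t+BN_{s,t}u_t+(1-\varepsilon)\bar w_t .$$
Average this identity over $s=t-H+1,\dots,t$. The range of $s$ in $\mathcal N_{t+1}$ is shifted by one, so
$$\xi_{t+1}=A\xi_t+B\upsilon_t+(1-\varepsilon)\bar w_t+\frac1H\big(\mathbb Ex_{t+1}-N_{t-H+1,t+1}x_{t+1}\big).$$
The last term has norm at most $\varepsilon\|x_{t+1}-\mathbb Ex_{t+1}\|\le\varepsilon D$. By (5), $\|w_t-(1-\varepsilon)\bar w_t\|\le2\varepsilon D$. ∎

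The average remembers fewer than $H$ past disturbances, even when the policy has unbounded memory. For this reason $M$ does not depend on $T$.

## IV. Sample-Based Implementation

We now replace the expectations with sums over the stored roll-outs.

### A. Sample-Based Convex Safe Set

Let $c^i$ be the labels of roll-out $i$. Give each stored pair $z_t^i$ a weight $g_t^i\in[0,C]$, and define
$$\hat\mu_t(c)=\frac1R\sum_{i=1}^Rg_t^i\,\Phi_t(c,c^i),\qquad \hat z_t(c)=(\hat x_t,\hat u_t)=\frac1R\sum_{i=1}^Rg_t^i\,\Phi_t(c,c^i)\,z_t^i .$$
The kernel $\Phi_t$ can be negative, so $\hat z_t$ can lie far outside the convex hull of the data.

Let $\mathcal G$ be the set of pairs $(x,g)$ that satisfy
$$\begin{aligned}\|\hat\mu_t-1\|&\le4\varepsilon, &&0\le t\le T,\\ \|\hat x_{t+1}-A\hat x_t-B\hat u_t-w_t\|&\le7\Gamma_0\varepsilon D, &&0\le t<T,\\ |\hat x_0-x|&\le7\Gamma_0\varepsilon D.\end{aligned}\tag{6}$$
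The norms are taken over the current run, with the data fixed. The first constraint limits how much the weights can favor lucky disturbances.

The set $\mathcal G$ is convex and compact. The sample-based convex safe set is its projection
$$\widetilde{\mathcal{CS}}=\{x:(x,g)\in\mathcal G\text{ for some }g\}.$$

### B. Sample-Based Q-function and Controller Design

For $x\in\widetilde{\mathcal{CS}}$ define the convex function
$$\tilde Q(x)=\min_{g:\,(x,g)\in\mathcal G}\hat J(g),\qquad \hat J(g)=\frac1R\sum_{t=0}^T\sum_{i=1}^Rg_t^i\,h(z_t^i).\tag{7}$$
Each pair $(x,g)\in\mathcal G$ defines a controller for (1) from $x_0=x$:
$$u_t=\hat u_t(c)+K\big(x_t-\hat x_t(c)\big).\tag{8}$$
This controller is causal, because $\Phi_t$ involves only labels before time $t$.

**Remark 1.** Problem (7) is a second-order cone program in $R(T+1)$ variables. The inner product of $\Phi_t(\cdot,c^i)$ and $\Phi_s(\cdot,c^j)$ equals $\sum_S\omega_t(S)\omega_s(S)k_S(c^i,c^j)$, where $S\subseteq I_t\cap I_s$ and $|S|\le d$. This sum has at most $M$ terms. The remaining coefficients involve only one-dimensional moments of the disturbance.

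### C. Properties

Fix $\beta\in(0,1)$ and suppose that
$$R\ \ge\ C^2H^2\,(nH^3)^d\Big(128+4\log\frac{T+1}{\beta}\Big).\tag{9}$$
The optimizer chooses the weights after seeing the data, and there are as many weights as stored pairs. We therefore need an estimate that holds for all weights at once. Let
$$f_t=\Big(1,\ \frac{z_t}{D},\ \frac{h(z_t)}{LD}\Big),\qquad \hat f_t[g]=\frac1R\sum_{i=1}^Rg_t^i\,\Phi_t(\cdot,c^i)\,f_t^i ,$$
and note that $|f_t|\le2$.

**Proposition 4.** If (9) holds, there is an event $\mathcal E$ of probability at least $1-\beta$ on which the following is true for every $t$. For each $g_t\in[0,C]^R$ there is a function $\gamma$ of the roll-out and its labels, with values in $[0,C]$, such that
$$\|\hat f_t[g]-\mathcal N_t(\gamma f_t)\|\le2\varepsilon.\tag{10}$$
Conversely, for each such $\gamma$ there is $g_t\in[0,C]^R$ satisfying (10).

*Proof.* View $X=f_t\Phi_t(\cdot,c')$ as a random element of the finite-dimensional Hilbert space of vector-valued functions of $c$. Proposition 1 shows that its norm in this space is at most $2\sqrt M$ almost surely. The sets
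$$\{\mathbb E[\gamma X]:0\le\gamma\le1\}\qquad\text{and}\qquad\Big\{\frac1R\sum_ig^iX^i:g\in[0,1]^R\Big\}$$
are convex and compact. Their support functions are $\mathbb E\langle\theta,X\rangle_+$ and $R^{-1}\sum_i\langle\theta,X^i\rangle_+$, where $y_+=\max(y,0)$. Their Hausdorff distance is therefore
$$\delta_t=\sup_{\|\theta\|\le1}\Big|\frac1R\sum_i\langle\theta,X^i\rangle_+-\mathbb E\langle\theta,X\rangle_+\Big|.$$

Symmetrization with independent signs $\sigma_i$ costs a factor 2. The contraction principle [23, Thm. 4.12] removes a 1-Lipschitz function vanishing at zero, here $y\mapsto y_+$, at the cost of another factor 2. With the norm of the Hilbert space,
$$\mathbb E\delta_t\le4\,\mathbb E\Big\|\frac1R\sum_i\sigma_iX^i\Big\|\le8\sqrt{M/R}.$$
Replacing one roll-out changes $\delta_t$ by at most $2\sqrt M/R$. The bounded differences inequality then gives $\Pr(\delta_t>\mathbb E\delta_t+s)\le e^{-Rs^2/(2M)}$. By a union bound, with probability at least $1-\beta$,
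$$\max_t\delta_t\le\sqrt{M/R}\,\Big(8+\sqrt{2\log((T+1)/\beta)}\Big)\le\frac{\varepsilon}{C},$$
where the last step uses (9). Scale both sets by $C$ and apply Proposition 1 to $\gamma f_t$. ∎

The first theorem shows that every feasible choice of weights is safe, and that the weighted stored costs bound the true cost.

**Theorem 1.** Let Assumptions 1–3 and (9) hold, and let $\pi$ be admissible. On the event $\mathcal E$, for every $(x,g)\in\mathcal G$, the closed loop (1), (8) satisfies (3) and
$$\mathbb E\sum_{t=0}^Th(z_t)\le\hat J(g)+\tfrac45(T+1)L\eta .$$

*Proof.* Denote the closed-loop trajectory by $z_t^{\rm cl}$, and keep $z_t$ for a roll-out. The error $e_t=x_t^{\rm cl}-\hat x_t$ obeys
$$e_{t+1}=A_Ke_t+(A\hat x_t+B\hat u_t+w_t-\hat x_{t+1}).$$
By (6), $\|e_t\|\le7\Gamma_0\varepsilon D\sum_k|A_K^k|$. Since $z_t^{\rm cl}-\hat z_t=(e_t,Ke_t)$, we obtain $\|z_t^{\rm cl}-\hat z_t\|\le7\varepsilon\Gamma D$.

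Fix $t$, take $\gamma$ from Proposition 4, and let $\mu=\mathcal N_t\gamma$. The three blocks of (10) give
$$\|\mu-1\|\le6\varepsilon,\qquad\|\hat z_t-\mathcal N_t(\gamma z_t)\|\le2\varepsilon D,$$
$$\mathbb E[\gamma h(z_t)]\le\frac1R\sum_ig_t^ih(z_t^i)+2\varepsilon LD.$$
The first bound also uses (6). The third follows by taking means, since $\Phi_t(\cdot,c^i)$ has mean one.

Let $\zeta\in\mathcal S_t$ be given by Proposition 2. Then
$$\|z_t^{\rm cl}-\zeta\|\le7\varepsilon\Gamma D+8\varepsilon D\le15\varepsilon\Gamma D\le\eta,$$
which proves (3). Moreover,
$$\mathbb Eh(z_t^{\rm cl})\le\mathbb Eh(\zeta)+15\varepsilon\Gamma LD\le\frac1R\sum_ig_t^ih(z_t^i)+23\varepsilon\Gamma LD .$$
Sum over $t$ and use $\varepsilon\Gamma D\le\eta/30$. ∎

Next we turn to performance improvement.

**Theorem 2.** Under the hypotheses of Theorem 1, the following holds on $\mathcal E$ for every $C$-covered policy $\pi'$. The mean initial state $x$ of $\pi'$ belongs to $\widetilde{\mathcal{CS}}$, and
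$$\tilde Q(x)\le J(\pi')+\tfrac15(T+1)L\eta.$$
Consequently, the controller (8) given by a minimizer of (7) at $x$ satisfies (3), and its expected cost is at most $J(\pi')+(T+1)L\eta$.

*Proof.* Primes on $\mathbb E$ and $\mathcal N_t$ refer to roll-outs of $\pi'$. Fix $t$ and define the following functions of $Y_t$:
$$\gamma=\frac{dP''_t}{dP_t}\in[0,C],\qquad\vartheta=\frac{dP_t''}{dP_t'}\in[0,1].$$
Given $Y_t$, the labels in $I_t$ have the same law under both policies. Hence $\mathcal N_t(\gamma f_t)=\mathcal N'_t(\vartheta f_t)$. Furthermore,
$$\|\mathcal N'_t((1-\vartheta)f_t)\|\le2\big(\mathbb E'(1-\vartheta)\big)^{1/2}\le2\varepsilon.$$
The converse part of Proposition 4 therefore provides weights with
$$\|\hat f_t[g]-\mathcal N_t'f_t\|\le4\varepsilon\qquad\text{for all }t.$$

The first block of this estimate is the first constraint in (6). The second block gives $\|\hat z_t-\mathcal N_t'z_t\|\le4\varepsilon D$. By Proposition 3 applied to $\pi'$, we have $|\hat x_0-x|\le4\varepsilon D$, and the residual in (6) is at most $3\varepsilon D+4\Gamma_0\varepsilon D\le7\Gamma_0\varepsilon D$. Thus $(x,g)\in\mathcal G$.

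Taking means in the third block gives $\hat J(g)\le J(\pi')+4(T+1)\varepsilon LD$, which proves the bound on $\tilde Q(x)$. The last claim follows from Theorem 1. ∎

We close the section with two sufficient conditions for coverage. A policy is *Markov* if the conditional law of $u_t$ given the past depends only on $t$ and $x_t$.

**Proposition 5.**

*i)* Suppose that $\pi$ chooses uniformly among admissible policies $\pi^0,\dots,\pi^j$. Then every mixture of these policies is $(j+1)$-covered.

*ii)* Suppose that $\pi$ and $\pi'$ are admissible and Markov. Suppose also that, for every $t$, the law of $z_t$ under $\pi'$ is at most $C_0$ times its law under $\pi$. Then $\pi'$ is $C$-covered with $C=(C_0H^3)^H$.

*Proof.* In case *i)*, $P_t'\le(j+1)P_t$.

In case *ii)*, let $r_k\le C_0$ and $\bar r_k$ be the density ratios of $z_k$ and $x_k$, respectively. Let $s=\max(0,t-H+1)$. By the Markov property, the density ratio of $(z_s,w_s,\dots,w_{t-1},z_t)$ is
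$$r_s(z_s)\prod_{k=s+1}^t\frac{r_k(z_k)}{\bar r_k(x_k)} .$$
Under $\pi'$, each event $\{\bar r_k(x_k)<H^{-3}\}$ has probability at most $H^{-3}$, so their union has probability at most $\varepsilon^2$. Outside this union the ratio is at most $(C_0H^3)^H$. Restrict the law under $\pi'$ to the complement of the union, and let $P_t''$ be the resulting marginal of $Y_t$. ∎

Take $C=j+1$ in case *i)*. On $\mathcal E$, the safe set then contains the convex hull of the earlier initial states. For a repeated task, the new cost exceeds the best earlier cost by at most $(T+1)L\eta$. These are finite-sample, expected-cost counterparts of the exploration and improvement properties in [2].

Case *ii)* is the single-policy coverage condition of [11]. It allows policies that were never run. The resulting $C$ depends only on $C_0$ and $\kappa$, so (9) remains polynomial in $n$ and logarithmic in $T$.

**Remark 2.** For box constraints, $D$ grows like $\sqrt n$. If $\Gamma$ is bounded, a fixed $\kappa$ then corresponds to a fixed mean-square violation per coordinate. If instead $\kappa$ and $C$ grow polynomially in $n$, and $\lambda>1$, $T$ and $\beta$ are fixed, the right side of (9) is $\exp(O(\log^2n))$.

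## V. Lower Bounds

All our lower bounds use the following system. The state has blocks $x^{(1)},x^{(2)}\in\mathbb R^m$ and $x^{(3)}\in\mathbb R^p$, with $x_0=0$, $T\ge2$ and
$$x^{(1)}_{t+1}=v_t/\lambda,\qquad x^{(2)}_{t+1}=x_t^{(1)},\qquad x^{(3)}_{t+1}=u_t .\tag{11}$$
The vectors $v_t$ are independent and uniform on a set $V\subseteq\{\pm m^{-1/2}\}^m$. Unless stated otherwise, $V$ is the whole cube. In a roll-out the disturbance is multiplied by $\lambda$, so that $x_{t+1}^{(1)}=v_t$.

The data come from a stationary feedback $u=F(x^{(1)})$ with $F(0)=0$ and $|F|\le\sqrt2$. We take $h=0$. For the whole cube, Assumptions 1–3 and admissibility hold with $K=0$, $\Gamma=4$ and $D=3$. Every roll-out satisfies the convex state constraint
$$(x^{(2)},x^{(3)})\in\mathcal C_F=\operatorname{conv}\{(v,F(v)):v\in V\cup\{0\}\}.$$
The data reveal $F$ at $N=RT$ random points.

We use two standard facts about independent uniform points $v,v'$ of the cube. For $s\ge0$ and integers $k\ge1$,
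$$\Pr(\langle v,v'\rangle>s\mid v)\le e^{-ms^2/2},\qquad\mathbb E\langle v,v'\rangle^{2k}\le\frac{(2k-1)!!}{m^k}\le\Big(\frac km\Big)^k.\tag{12}$$

### A. The Convex Hull of the Roll-Outs

**Proposition 6.** Let $\lambda=1$, $p=m$ and $F(v)=v$, so that $n=3m$. With probability at least $1-RTe^{-n/24}$, the state $x_2$ of a new roll-out is at distance at least $1/2$ from the convex hull of the stored states. This remains true if the minimal robust invariant set for $K=0$ is included in the hull, as in [2].

*Proof.* The new state has $x_2^{(3)}=v_0$, a unit vector. The third block of each stored state is either zero or an independent point of the cube. The third block vanishes on the invariant set. By (12), with the stated probability, every point of the hull has $\langle v_0,x^{(3)}\rangle\le1/2$. ∎

So even for a linear feedback, the sampled hull admits no useful probability bound with subexponentially many stored states.

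### B. Arbitrary Methods

A *method* is any measurable, possibly randomized, map from the data to a causal controller. It may know everything except $F$, and its computing time is unlimited. For the closed loop (11), define
$$\mathrm{err}=\operatorname{dist}\big((v_0/\lambda,u_1),\mathcal C_F\big)\le\operatorname{dist}(z_2,\mathcal S_2).$$

**Theorem 3.** Let $\eta>0$, $\varrho=1/\lambda-2\eta>0$ and $p=\lceil45m/\eta^2\rceil$. In each of the following cases, for every method there is a feedback $F$ as above such that $\Pr(\mathrm{err}\le2\eta)<1/3$.

*i)* $V$ is the whole cube, $k\ge2$ is even, $\varrho^k\ge8\eta$, and
$$RT\le\eta^4(m/k)^k.$$

*ii)* $V$ is a suitable symmetric subset of the cube, so that the disturbance entries are centered but may be dependent, $\varrho\ge16\eta$, and
$$RT\le\eta^4e^{m\varrho^2/16}.$$

*Proof.* We choose a random $F$ for which a safe input must correlate with $F(v_0)$, and we show that the data cannot predict $F(v_0)$.

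*Step 1: features.* We construct unit vectors $\varphi(v)$, for $v\in V$, and a convex nondecreasing function $\psi$ with $\psi(0)=0$, such that
$$\langle\varphi(v),\varphi(v')\rangle\ge\psi(\langle v,v'\rangle),\qquad\psi(\varrho)\ge8\eta,\qquad N\chi\le\eta^4.\tag{13}$$
Here $\chi=\mathbb E\langle\varphi(v),\varphi(v')\rangle^2$ for independent uniform $v,v'\in V$.

In case *i)*, take $\varphi(v)=v^{\otimes k}$ and $\psi(y)=y_+^k$. Then (13) follows from (12) and the fact that $k$ is even.

In case *ii)*, draw $\lfloor e^{m\varrho^2/16}\rfloor$ points of the cube. By (12) and a union bound, with positive probability all their pairwise inner products have modulus at most $\varrho/2$. Let $V$ consist of such points and their negatives. Take the $\varphi(v)$ orthonormal and $\psi(y)=(y-\varrho/2)_+$. Then $\chi=1/|V|\le e^{-m\varrho^2/16}$, and (13) holds.

In both cases $\eta\le1/8$. We also set $\varphi(0)=0$.

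*Step 2: a random feedback.* Let $G$ have $p$ rows and independent centered Gaussian entries of variance $1/p$. Put $F(v)=G\varphi(v)$. Let $\mathcal A$ be the event
$$\big|\langle F(v),F(v')\rangle-\langle\varphi(v),\varphi(v')\rangle\big|\le\eta\qquad\text{for all }v,v'\in V.$$
For a fixed unit vector $y$, the chi-square tail bound gives $\Pr(\,\big||Gy|^2-1\big|>\eta)\le2e^{-p\eta^2/8}$. Apply it in the directions $\varphi(v)\pm\varphi(v')$ and use polarization. This yields
$$\Pr(\mathcal A^c)\le4^{m+1}e^{-p\eta^2/8}\le1/16.$$
On $\mathcal A$ we have $|F|\le\sqrt2$.

*Step 3: safety forces correlation.* Write $v=v_0$. Suppose that $\mathcal A$ holds and $\mathrm{err}\le2\eta$. Then there is a probability measure $\nu$ on $V\cup\{0\}$ with
$$|\mathbb E_\nu v'-v/\lambda|\le2\eta,\qquad|\mathbb E_\nu F(v')-u_1|\le2\eta.$$
The first bound gives $\mathbb E_\nu\langle v,v'\rangle\ge\varrho$. The second gives $|u_1|\le2$. By (13) and Jensen's inequality,
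$$\langle F(v),u_1\rangle\ge\mathbb E_\nu\psi(\langle v,v'\rangle)-\eta-2\sqrt2\,\eta\ge\psi(\varrho)-4\eta\ge4\eta.\tag{14}$$

*Step 4: correlation is unlikely.* In this step we do not condition on $\mathcal A$. If the method is undefined on some data, let it output zero there. Put $\bar u=u_1\mathbf 1\{|u_1|\le2\}$.

Let $\Pi$ be the orthogonal projection onto the span of the features of the $N$ observed points. The data depend on $G$ only through $G\Pi$. Condition on the observed points, on $G\Pi$, on $v$ and on the randomness of the method. Then $\bar u$ is fixed, and $G(I-\Pi)\varphi(v)$ is centered Gaussian with covariance at most $I/p$. Therefore
$$\mathbb E\langle F(v),\bar u\rangle^2\le4\,\mathbb E|G\Pi\varphi(v)|^2+\frac4p=4\,\mathbb E|\Pi\varphi(v)|^2+\frac4p .$$
The matrix $\Sigma=\mathbb E\varphi(v)\varphi(v)^\top$ has Frobenius norm $\sqrt\chi$. The projection $\Pi$ is independent of $v$ and has Frobenius norm at most $\sqrt N$. Hence
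$$\mathbb E|\Pi\varphi(v)|^2=\mathbb E\operatorname{tr}(\Pi\Sigma)\le\sqrt{N\chi}\le\eta^2.$$
By (14) and Markov's inequality,
$$\Pr(\mathcal A,\ \mathrm{err}\le2\eta)\le\frac{4\eta^2+4/p}{16\eta^2}\le\frac14+\frac1{180}.$$
Dividing by $\Pr(\mathcal A)\ge15/16$ gives less than $1/3$. Some matrix $G$ in $\mathcal A$ therefore has the required property. ∎

### C. The Optimal Exponent

Fix $T\ge2$. Consider all systems with state and input dimensions at most $n$ that satisfy Assumptions 1–3, and all tolerances with $\Gamma D/\eta\le\kappa$. Let $R^*(n,\kappa,\lambda)$ be the least $R$ for which each of them admits a method with the following property. For every admissible $\pi$ with a deterministic initial state, the method returns, with probability at least $1/2$, a controller that satisfies (3) from that state.

**Corollary 1.** Let $a(\kappa,\lambda)$ be either the lower or the upper limit of $\log R^*(n,\kappa,\lambda)/\log n$ as $n\to\infty$. As $\kappa\to\infty$,
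$$a(\kappa,1)=\Theta(\kappa\log\kappa),\qquad a(\kappa,\lambda)=\frac{\log\kappa}{\log\lambda}+O(1)\quad\text{for each fixed }\lambda>1 .$$

*Proof.* Theorems 1 and 2 with $C=1$, $\pi'=\pi$ and $\beta=1/2$ give
$$a\le\frac{\log(2H)}{\log\lambda+1/H},\qquad H=\lceil30\kappa\rceil .$$

For the lower bound, use (11) with $\eta=12/\kappa$ and $m=\lfloor\eta^2n/48\rfloor$, so that $2m+p\le n$. By Markov's inequality, a method with the stated property has $\Pr(\mathrm{err}\le2\eta)\ge\frac12\cdot\frac34>\frac13$ for every $F$. Theorem 3*i)* then gives $a\ge k$ for the largest even $k$ with $\varrho^k\ge8\eta$. Hence, for large $\kappa$,
$$a\ge\frac{\log(\kappa/96)}{-\log(1/\lambda-24/\kappa)}-2 .$$
Both claims follow from these two bounds. ∎

Amplifying the simulated disturbance by any fixed factor thus reduces the degree exponentially. The price is that the data policy must be safe for the amplified disturbance, and that the costs in Theorem 2 are measured under it.

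### D. Robust Guarantees

Finally, we show that the mean-square requirement (3) cannot be replaced by a bound for every disturbance.

**Proposition 7.** Let $V$ be the whole cube, $p=1$, $\varrho=1/\lambda-2\eta>4\eta$ and $RT\le\frac12e^{m\varrho^2/8}$. Fix $v^*\in V$. For every method there is a feedback $F$ as above such that, with probability at least $1/4$, the returned controller has $\mathrm{err}>2\eta$ when $v_0=v^*$.

*Proof.* Let $F(v)=\sigma(\langle v,v^*\rangle-\varrho/2)_+$ with $\sigma=\pm1$. By (12), with probability at least $1/2$, the function $F$ vanishes at all observed points. In that case the data do not depend on $\sigma$.

As in Step 3 above, Jensen's inequality shows that $\mathrm{err}\le2\eta$ at $v_0=v^*$ forces $\sigma u_1\ge\varrho/2-2\eta>0$. No input satisfies this for both signs. So one of the two signs fails with probability at least $1/4$. ∎

## VI. Conclusions

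We built a convex safe set and a Q-function from noisy roll-outs by combining capped weights with a signed kernel. The setting is a known stabilizable system with bounded, centered, independent disturbance entries of known laws. For fixed relative tolerance and coverage, polynomially many bounded roll-outs give mean-square safety and nearly match the expected cost of every covered policy. For safety alone, we determined the optimal degree of the polynomial up to a constant factor, and to leading order when the simulated disturbance is amplified. Neither independence nor the probabilistic form of the guarantee can simply be dropped.

The constants in (9) are too large for direct use, and we have not shown that the dependence on $C$ is optimal. It also remains open whether similar bounds hold for uniform disturbances on general polytopes, or when the weights are re-optimized during a run.
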